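# The radial basis function method with smooth basis functions has an asymptotically optimal order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutmann's method minimizes an expensive function on a compact subset of $\mathbb R^d$ by evaluating it where a target value can be interpolated with the least increase in bumpiness. We consider multiquadrics, Gaussians and polyharmonic splines of degree at least five. The objective function is assumed to lie in the native space and to grow at least quadratically away from a unique global minimizer. For target values that use only the data, we prove that the error after $n$ exact evaluations is eventually below $\exp(-t^n)$ for every $t\in(1,q_d)$. The order $q_d$ solves an explicit equation, and $\log q_d=(2+o(1))(\log d)/d^2$ as $d\to\infty$. We also prove that no deterministic method based on function values can improve the constant 2, even for entire objective functions.

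## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be an infinite compact set, and let $f:\mathcal D\to\mathbb R$ be continuous with least value $f_{\min}$. If evaluations of $f$ are expensive and are the only source of information, a method that generates points $x_1,x_2,\dots$ is judged by the decay of

$$E_n:=\min_{i\le n}f(x_i)-f_{\min}.$$

Gutmann [10], following an idea of Jones, chooses $x_{n+1}$ as the point at which a target value can be added to the data with the least bumpy radial basis function interpolant. He proves convergence for linear, thin plate and cubic splines by showing that suitable targets make the points dense. This argument gives no rate. He asks which basis function should be used, how the targets should be chosen, and how accurately the auxiliary problem has to be solved. All three questions concern the number of evaluations.

Rates are known for related statistical methods. Bull [6] shows that the optimal worst-case error on a ball of a native space of smoothness $\nu$ is of order $n^{-\nu/d}$. Iwazaki [11] obtains nearly optimal worst-case bounds for the confidence bound method. For well-behaved minimizers, exponential or nearly exponential decay has been proved for algorithms that work with partitions or lattices; see Calvin, Chen and Žilinskas [7], de Freitas, Smola and Zoghi [8], and Kawaguchi, Kaelbling and Lozano-Pérez [13]. In these last results the guaranteed number of correct digits grows at most linearly in $n$.

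We show that in Gutmann's method it grows geometrically, without a local search phase and without safeguards on the geometry of the points. Suppose that the basis function has smoothness $\nu>2$, that $f$ is in its native space, and that $f$ has a unique global minimizer with quadratic growth. Then, for the targets of Section 3, the accuracy $\varepsilon$ is reached after at most

$$(1+o(1))\,\frac{d^2}{2\log d}\,\log\log\frac1\varepsilon \tag{1.1}$$

evaluations. Here first $\varepsilon\to0$ and then $d\to\infty$. Our second theorem says that, if $\mathcal D$ has an interior point, every deterministic method needs (1.1) evaluations for some such $f$. Thus (1.1) is the asymptotic cost of minimization without derivatives, and the global method attains it.

The upper bound starts from two known devices, the confidence bound inequality of Srinivas et al. [15] and the determinant argument for greedy algorithms of DeVore, Petrova and Wojtaszczyk [9]. We apply them to clusters of points on many different scales, with an expansion like that for flat kernels [1]. The lower bound belongs to the theory of maximal order, developed for scalar equations by Brent, Winograd and Wolfe [4]. Brent [3] compares the efficiencies of particular local methods for systems, where the reuse of a Jacobian produces a logarithm like that in (1.1). Rabin [14] proves a quadratic lower bound for solving linear equations exactly from scalar products. We know of no earlier determination of the dependence on $d$ in (1.1) that covers all deterministic methods.

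Sections 2 and 3 describe the method and the targets. Section 4 establishes the order of convergence, and Section 5 contains the lower bound. Statistical methods are discussed in Section 6.

## 2 Radial basis functions and their native spaces

We write $|\cdot|$ for Euclidean norms. The following basis functions are considered, where $\kappa$ is a positive integer and $\gamma>0$.

| $\phi(r)$ | name | $m_0$ | $\nu$ |
|---|---|---|---|
| $r^\kappa$ ($\kappa$ odd), $r^\kappa\log r$ ($\kappa$ even) | polyharmonic spline of degree $\kappa$ | $\lfloor\kappa/2\rfloor$ | $\kappa/2$ |
| $\sqrt{r^2+\gamma^2}$ | multiquadric | $0$ | $\infty$ |
| $e^{-\gamma r^2}$ | Gaussian | $-1$ | $\infty$ |

Fix $m\ge m_0$ and initial points $x_1,\dots,x_{n_0}\in\mathcal D$ that are unisolvent for the space $\Pi_m$ of polynomials of degree at most $m$. For $n\ge n_0$, let

$$s_n(x)=\sum_{i=1}^n\lambda_i\phi(|x-x_i|)+p(x),\qquad p\in\Pi_m,$$

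interpolate $f$ at $x_1,\dots,x_n$, where $\sum_i\lambda_i\pi(x_i)=0$ for all $\pi\in\Pi_m$. Its bumpiness is given by

$$\|s_n\|^2=(-1)^{m_0+1}\sum_{i,j}\lambda_i\lambda_j\phi(|x_i-x_j|).$$

This semi-norm extends to the native space $\mathcal N$ on $\mathbb R^d$. We need some standard facts, for which we refer to Wendland [18, Chapters 10, 11 and 13]. The power function

$$P_n(y):=\max\{u(y):\ u\in\mathcal N,\ \|u\|\le1,\ u(x_1)=\dots=u(x_n)=0\}$$

is continuous and vanishes only at $x_1,\dots,x_n$. In the notation of [10], $P_n^{-2}=|\mu_n|$. If $f\in\mathcal N$, then

$$\|s_n\|\le\|f\|,\qquad |f(y)-s_n(y)|\le\|f\|\,P_n(y). \tag{2.1}$$

The functions in $\mathcal N$ that vanish at the initial points form a Hilbert space $\mathcal H$. If $k_y\in\mathcal H$ represents evaluation at $y$, then

$$P_n(y)=\operatorname{dist}\big(k_y,\ \operatorname{span}\{k_{x_i}:i\le n\}\big). \tag{2.2}$$

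The Fourier description of $\mathcal N$ [18, Theorem 10.21] has the following consequences. In the polyharmonic case, $\mathcal N$ contains $C_c^\infty(\mathbb R^d)$ and is contained in $H^{(d+\kappa)/2}_{\rm loc}$. In the other two cases its elements are real analytic. In all cases $\mathcal N$ contains the native space $\mathcal G$ of the Gaussian with $m=-1$.

By the Sobolev embedding and closed graph theorems, for every ball $\Omega\supset\mathcal D$,

$$\|u\|_{C^{\nu'}(\Omega)}\le C\|u\|,\qquad u\in\mathcal H, \tag{2.3}$$

whenever $\nu'\in(0,\nu)$ is not an integer. In particular, functions in $\mathcal N$ are Hölder continuous with exponent $1/4$ on $\mathcal D$, and

$$P_n(y)\le C\min_{i\le n}|y-x_i|^{1/4},\qquad y\in\mathcal D. \tag{2.4}$$

## 3 The method and two rules for the target values

**Algorithm 1 (Gutmann [10])** *For $n\ge n_0$, choose a target $f_n^*\le\min_{\mathcal D}s_n$, where equality is allowed only if no $x_i$ minimizes $s_n$. Let $x_{n+1}$ minimize the increase in bumpiness*

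$$g_n(y)=\frac{[s_n(y)-f_n^*]^2}{P_n(y)^2},\qquad y\in\mathcal D\setminus\{x_1,\dots,x_n\}.$$

*If $f_n^*=-\infty$, let $x_{n+1}$ maximize $P_n$ on $\mathcal D$.*

The first rule is for a known optimal value. The second uses only the data.

**Rule A.** Stop if $E_n=0$. Otherwise set $f_n^*=\min\{f_{\min},\ \min_{\mathcal D}s_n\}$.

**Rule B.** Calculate

$$b_n=(1+\|s_n\|)\log(n+1),\qquad \tau_n=\min_{\mathcal D}\,(s_n-b_nP_n).$$

Set $f_n^*=\tau_n$ if $\tau_n<\min_{i\le n}f(x_i)$, and $f_n^*=-\infty$ otherwise.

If Rule B selects $\tau_n$, then $\tau_n<\min_{\mathcal D}s_n$ and $\min g_n=b_n^2$. Moreover, $g_n$ and $s_n-b_nP_n$ then have the same minimizers.

**Lemma 2** *Let $f\in\mathcal N$, and assume that $E_n>0$ for all $n$. For either rule there is a sequence $G_n=n^{o(1)}$ such that, for all large $n$,*

$$-\infty<f_n^*\le f_{\min}\qquad\text{and}\qquad g_n(x_{n+1})\le G_n. \tag{3.1}$$

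**Proof:** Let $z$ be a global minimizer. The target of Rule A is admissible, because $f(x_i)>f_{\min}$ for all $i$. If $\min s_n\le f_{\min}$, then $g_n(x_{n+1})=0$. Otherwise (2.1) gives $g_n(x_{n+1})\le g_n(z)\le\|f\|^2$.

For Rule B and large $n$ we have $b_n\ge\|f\|$, so $\tau_n\le s_n(z)-b_nP_n(z)\le f_{\min}$. Hence $f_n^*=\tau_n$ and $g_n(x_{n+1})=b_n^2\le(1+\|f\|)^2\log^2(n+1)$. □

For splines, Rule B also retains the kind of guarantee that is proved in [10].

**Proposition 3** *For a polyharmonic spline and Rule B, the points are dense in $\mathcal D$ for every continuous $f$. Hence $E_n\to0$.*

**Proof:** Suppose that a ball about $y\in\mathcal D$ contains no $x_i$. A smooth function supported in this ball shows that $P_n(y)\ge c>0$ for all $n$. Since $s_n-s_{n_0}\in\mathcal H$, inequality (2.3) gives $|s_n|\le C(1+\|s_n\|)$ on $\mathcal D$. Both alternatives of Rule B therefore imply

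$$P_n(x_{n+1})\ge c-2C/\log(n+1).$$

By (2.4), the late points are uniformly separated. This is impossible in a compact set. □

## 4 The order of convergence

### 4.1 Convergence results

Assume that $f$ has finitely many global minimizers $z_1,\dots,z_J$ in $\mathcal D$, and that

$$f(x)-f_{\min}\ge c\,\min_j|x-z_j|^\omega,\qquad x\in\mathcal D, \tag{4.1}$$

for some $c,\omega>0$. Interior minimizers with positive definite Hessians give $\omega=2$. Minimizers on the boundary are allowed too. Put

$$N_j=\dim\Pi_j=\binom{d+j}{d},\qquad \beta_j(\nu)=\min\{1,\max\{\nu-j,0\}\}.$$

Since $\sum_j\beta_j(\nu)=\nu$, the equation

$$\sum_{j=0}^\infty\beta_j(\nu)\,q^{-N_j}=\omega \tag{4.2}$$

has exactly one solution $q>1$ when $\nu>\omega$.

**Theorem 4** *Let $f\in\mathcal N$ satisfy (4.1) with $\omega<\nu$. Suppose that (3.1) holds, with $G_n=n^{o(1)}$, on a set of iterations of lower density $\theta>0$. Then, for every $t\in(1,q^{\theta/J})$,*

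$$E_n\le\exp(-t^n)\qquad\text{for all sufficiently large }n.$$

The proof uses nothing about the remaining iterations, so cycles of targets are allowed. It does not use exact minimization of $g_n$ either, but only the bound in (3.1).

**Corollary 5** *Let $\nu>2$, and let $f\in\mathcal N$ satisfy (4.1) with $J=1$ and $\omega=2$. Denote the solution of (4.2) by $q_d$. For Rule A or B and every $t\in(1,q_d)$, we have $E_n\le\exp(-t^n)$ for large $n$. Further,*

$$\log q_d\ge(2-o(1))\,\frac{\log d}{d^2},\qquad d\to\infty. \tag{4.3}$$

**Proof:** The first statement follows from Lemma 2 and Theorem 4. At $q=e^\eta$ the left side of (4.2) is at least $2-(d+2)\eta+\beta_2e^{-N_2\eta}$. Take $\eta=N_2^{-1}\log(d/\log^2d)$. Then

$$(d+2)\eta\le\frac{2\log d}{d+1},\qquad e^{-N_2\eta}=\frac{\log^2d}{d},$$

so the left side exceeds 2 for large $d$. Hence $\log q_d\ge\eta$. □

Table 1 gives some values. For comparison, its last row is the order per evaluation of a method that doubles the number of digits each time it samples a complete quadratic model.

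| $d$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $q_d$, multiquadric and Gaussian | 1.50 | 1.20 | 1.12 | 1.08 | 1.05 |
| $q_d$, $\phi(r)=r^5$ | 1.13 | 1.09 | 1.06 | 1.05 | 1.03 |
| $2^{1/N_2}$ | 1.26 | 1.12 | 1.07 | 1.05 | 1.03 |

Table 1: *Orders of convergence per evaluation, rounded.*

For the analytic basis functions the minimizers may be degenerate.

**Corollary 6** *Let $\mathcal D$ be a box, let $\phi$ be the multiquadric or the Gaussian, and let $f\in\mathcal N$ have finitely many global minimizers in $\mathcal D$. For Rule A or B there is $t>1$ such that $E_n\le\exp(-t^n)$ for large $n$.*

**Proof:** As $f$ is real analytic, the Łojasiewicz inequality [2, Theorem 6.4] gives (4.1) for some finite $\omega$. Since $\nu=\infty$, Lemma 2 and Theorem 4 apply. □

**Remark 7** Some smoothness of $\phi$ is necessary. Take $\phi(r)=r$, $m=0$ and $f(x)=x^2$ on $[-\frac12,1]$, and start Rule A from the end points. On an interval $[-a,1]$ between neighbouring points, $s_n$ is linear and $P_n(y)^2$ is proportional to $(y+a)(1-y)$. So $g_n$ is least on this interval at $-a'$, where $a'=a(1-a)/(1+a^2)$. Now $1/a'-1/a=(1+a)/(1-a)\le3$, and points in the other intervals give no improvement. Hence $E_n\ge(3n+2)^{-2}$.

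### 4.2 Proof of Theorem 4

Let $\nu'\in(0,\nu)$ be a non-integer. List the monomials in $d$ variables by increasing degree, starting with index 0. Let $h_i$ be the smaller of $\nu'$ and the degree of the $i$-th monomial. Then $h_i=\sum_{j:N_j\le i}\beta_j(\nu')$, so, for $t>1$,

$$(1-t^{-1})\sum_{i=0}^\infty(h_i-\omega)t^{-i}=\sum_{j=0}^\infty\beta_j(\nu')t^{-N_j}-\omega. \tag{4.4}$$

**Lemma 8** *There is $C_1\ge1$ with the following property. If $z,y_0,\dots,y_{k-1}\in\mathcal D$ and $|y_0-z|\le\dots\le|y_{k-1}-z|\le1$, then*

$$\|k_{y_0}\wedge\dots\wedge k_{y_{k-1}}\|\le C_1^k\prod_{i=0}^{k-1}|y_i-z|^{h_i}.$$

*The left side is the volume spanned by the vectors in $\mathcal H$.*

**Proof:** By (2.3) and Taylor's theorem,

$$k_y=\sum_{|\alpha|<\nu'}(y-z)^\alpha v_\alpha+R_y,\qquad\|v_\alpha\|\le C,\quad\|R_y\|\le C|y-z|^{\nu'},$$

where $v_\alpha$ represents $u\mapsto D^\alpha u(z)/\alpha!$. Expanding the exterior product gives at most $C^k$ terms. A nonzero term contains each $v_\alpha$ at most once. Its norm is at most $C^k\prod_i|y_i-z|^{e_i}$, where $e_i$ is $|\alpha|$ or $\nu'$, according to the choice in the $i$-th factor.

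Sorting the exponents into increasing order does not decrease this product. After sorting we have $e_i\ge h_i$, because the multi-indices are distinct. □

**Lemma 9** *Let $t>1$, and let $c_0\le\dots\le c_{k-1}$ satisfy $S:=\sum_ic_it^{-i}>0$. There is $c>0$ such that, whenever $L\ge2k$ and $a_0\ge\dots\ge a_{L-1}\ge1$ satisfy*

$$\sum_{i=0}^{k-1}c_ia_{j+i}\le0,\qquad0\le j\le L-k, \tag{4.5}$$

*we have $a_0\ge ct^L$.*

**Proof:** Multiply (4.5) by $t^j$ and sum over $j$. For $l\ge k-1$, the coefficient of $a_lt^l$ is a tail $\sum_{i=i_0}^{k-1}c_it^{-i}$. Either all terms of this tail are nonnegative, or all omitted terms are negative. So the coefficient is at least $\min\{S,c_{k-1}t^{1-k}\}>0$. The terms with $l<k-1$ contribute at least $-Ca_0$. Keeping only these and the term $l=L-1$ gives the assertion. □

**Proof of Theorem 4:** We may assume that $E_n>0$ for all $n$. Choose $t_1\in(1,q)$ with $t<t_1^{\theta/J}$. By (4.2) and (4.4) we can fix, in turn, $\nu'<\nu$, an integer $k$ and $\eta\in(0,1)$ such that

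$$\sum_{i=0}^{k-1}c_it_1^{-i}>0,\qquad c_i:=h_i-\omega-\eta.$$

Call $x_{i+1}$ *regular* if (3.1) holds at iteration $i$. For such a point, (2.1) yields

$$f(x_{i+1})-f_{\min}\le|f(x_{i+1})-s_i(x_{i+1})|+s_i(x_{i+1})-f_i^*\le(\|f\|+G_i^{1/2})\,P_i(x_{i+1}).$$

By (4.1), there is $B=B(n)=n^{o(1)}$, $B\ge e$, such that all regular points with $i<n$ satisfy

$$P_i(x_{i+1})\ge B^{-1}\min_j|x_{i+1}-z_j|^\omega. \tag{4.6}$$

Put $\varrho=(C_1B)^{-1/\eta}$. By (4.6) and (2.4), those regular points that are farther than $\varrho$ from all minimizers have mutual distances at least $n^{-o(1)}$. So there are only $n^{o(1)}$ of them. Assign each other regular point to a nearest minimizer. Some minimizer $z$ receives $L\ge(\theta-o(1))n/J$ points. Label them $y_0,\dots,y_{L-1}$ by increasing distance from $z$, and set

$$a_l=-\log|y_l-z|\ \ge\ \eta^{-1}\log(C_1B)\ \ge\ 1.$$

Consider the $k$ points $y_j,\dots,y_{j+k-1}$. The volume spanned by their representers does not depend on their order. In chronological order it is the product of the distances of each representer from the span of the earlier ones. By (2.2), each distance is at least the value of the power function at the time when the point was chosen. Hence (4.6) and Lemma 8 give

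$$B^{-k}\exp\Big(-\omega\sum_{i<k}a_{j+i}\Big)\le C_1^k\exp\Big(-\sum_{i<k}h_ia_{j+i}\Big).$$

Therefore

$$\sum_{i<k}(h_i-\omega)a_{j+i}\le k\log(C_1B)\le\eta\sum_{i<k}a_{j+i},$$

which is (4.5). Lemma 9 gives $a_0\ge ct_1^L$. By Hölder continuity, $E_n\le C\exp(-a_0/4)$, and this is below $\exp(-t^n)$ for large $n$. □

## 5 A limit for all deterministic methods

### 5.1 Optimality results

A *deterministic method* chooses each $x_n\in\mathcal D$ as an arbitrary function of the previous values of $f$. After $n$ evaluations it may also name an estimate $y_n\in\mathcal D$ without evaluating $f$ there. Memory and computation are unrestricted.

**Theorem 10** *Let $\mathcal D$ have an interior point, and let the positive integers $M,K,\ell$ satisfy*

$$M\Big(1+\frac dK\Big)<\frac{d(d+1)}2-\ell d,\qquad 2M<\binom{\ell+3}3. \tag{5.1}$$

*Put $Q=(48K+104)^{1/M}$. For every deterministic method there is a function $f\in\mathcal G$ with a unique global minimizer, which is interior and has a positive definite Hessian, such that*

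$$\min\{f(x_n),f(y_n)\}-f_{\min}\ge\exp(-CQ^n),\qquad n\ge1.$$

The functions in $\mathcal G$ are entire. For every $d\ge3$, the choice $M=\ell=1$, $K=d$ satisfies (5.1). For large $d$ a better choice gives the following result.

**Corollary 11** *Let $\nu>2$, and let $\mathcal D$ have an interior point. Let $q_d^*$ be the supremum of all $t$ for which some deterministic method achieves $f(y_n)-f_{\min}\le\exp(-t^n)$ eventually, for every $f$ as in Corollary 5. Then $q_d\le q_d^*$, and both $\log q_d$ and $\log q_d^*$ equal*

$$(2+o(1))\,\frac{\log d}{d^2},\qquad d\to\infty.$$

**Proof:** Take $\ell=\lceil2d^{2/3}\rceil$ and $K=\lceil d\log d\rceil$. Let $M$ be the largest integer that satisfies the first inequality of (5.1). Then $M=(1-o(1))d^2/2$ and $2M<d^2<\ell^3/6$. Thus (5.1) holds, and $\log Q=(2+o(1))(\log d)/d^2$. Since $\mathcal G\subset\mathcal N$, Theorem 10 gives $q_d^*\le Q$. Corollary 5 with Rule B gives $q_d\le q_d^*$, and (4.3) completes the proof. □

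The bounds of Corollary 5 and Theorem 10, solved for $n$, give the two statements about (1.1).

### 5.2 Proof of Theorem 10

We build $f$ in phases of $M$ evaluations. The main step shows that at the end of a phase the minimizer can still be moved in $\ell$ directions without changing any observed value. Constants below depend only on $d,\gamma,\mathcal D,M,K,\ell$, and $\|\cdot\|$ is the norm of $\mathcal G$.

Each derivative of $u\in\mathcal G$ is bounded on $\mathbb R^d$ by a multiple of $\|u\|$. Moreover [16],

$$\|x^\alpha e^{-\gamma|x|^2}\|^2=\alpha!\,(2\gamma)^{-|\alpha|}. \tag{5.2}$$

Assume that $0$ is interior to $\mathcal D$, and put $f_0(x)=-e^{-\gamma|x|^2}$. For a small $\delta>0$, all $f$ with $\|f-f_0\|<\delta$ are uniformly strongly convex on a fixed ball about $0$ in $\mathcal D$, and have a unique global minimizer $z(f)$ inside this ball. By the implicit function theorem, $f\mapsto z(f)$ has bounded derivatives of every order, and

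$$Dz(f)\,u=-[\nabla^2f(z(f))]^{-1}\nabla u(z(f)). \tag{5.3}$$

Let $\mathcal Q$ be the Euclidean space of pairs $p=(b_p,A_p)$, where $b_p\in\mathbb R^d$ and $A_p$ is a symmetric $d\times d$ matrix. An *$\varepsilon$-family* consists of a function $f$ with $\|f-f_0\|\le\delta/2$ and a linear map $p\mapsto w_p$ from $\mathcal Q$ to $\mathcal G$ such that

$$\nabla w_p(z(f))=\varepsilon b_p,\qquad\nabla^2w_p(z(f))=\varepsilon A_p,\qquad\|w_p\|\le\varepsilon^{1/2}|p|. \tag{5.4}$$

For small $\varepsilon$ and $|p|\le2$, let $z_p$ be the minimizer of $f+w_p$, and let $H_p$ be the Hessian there. Define $L(p):\mathcal Q\to\mathbb R^d$ by $L(p)v=\varepsilon^{-1}\nabla w_v(z_p)$. Strong convexity gives $|z_p-z(f)|\le C\varepsilon$. Hence (5.3) and (5.4) imply, for $|v|\le1$,

$$L(p)v=b_v+O(\varepsilon),\qquad \varepsilon^{-1}\nabla^2w_v(z_p)=A_v+O(\varepsilon^{1/2}),\qquad\partial_vz_p=-\varepsilon H_p^{-1}L(p)v. \tag{5.5}$$

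Here $\partial_v$ is the derivative with respect to $p$ in the direction $v$.

Let a deterministic method make $M$ evaluations of $f+w_p$. Denote by $V_n$ the space of all $v\in\mathcal Q$ such that $w_v$ vanishes at the first $n$ points. Let $\Phi_{n,k}(p')$ be the $k$-th exterior power of $L(p')|_{V_n}$, that is, the array of its $k\times k$ minors in orthonormal bases. The space $V_n$ is held fixed when $p'$ varies.

**Lemma 12** *Let $W=d(K+1)+1$. For small $\varepsilon$, every $\varepsilon$-family and every method, there is $p$ with $|p|\le1$ such that*

$$|\partial_v\Phi_{n,k}(p)|\le C\big(|\Phi_{n,k}(p)|+\varepsilon^W\big) \tag{5.6}$$

*for $0\le n\le M$, $1\le k\le d$ and all unit vectors $v\in V_n$.*

**Proof:** We use a consequence of the multivariate Remez inequality [5] and Markov's inequality. For given dimensions, degree and $c>0$, there is $\Lambda$ such that every polynomial map $\Psi$ satisfies $|D\Psi|\le\Lambda|\Psi|$ on the unit ball, outside a set of measure at most $c$.

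The $j$-th derivatives of $p\mapsto z_p$ are $O(\varepsilon^{j/2})$, so those of $\Phi_{n,k}$ are $O(\varepsilon^{(j-k)/2})$. Thus a Taylor polynomial of fixed degree approximates $\Phi_{n,k}$ and its first derivatives to within $O(\varepsilon^W)$ on the unit ball. Consequently, on any translate of $V_n$, inequality (5.6) holds in that ball outside a set of measure $c$, if $C$ is large enough in terms of $c$.

We now answer the evaluations one at a time. After $n$ answers, the consistent parameters form a translate of $V_n$. We keep a subset $S_n$ of this translate, contained in the unit ball $S_0$ of $\mathcal Q$, whose measure in the translate is at least $4^{-n}\operatorname{vol}S_0$.

Given $S_n$, remove the points at which (5.6) fails for this $n$ and some $k$. For a suitable $C$, at least half of the measure remains. If $n<M$, the next evaluation is an affine function of $p$ that is determined by the previous answers. If it is constant on the translate, let $S_{n+1}$ be the remaining set. Otherwise, since $S_0$ has diameter 2, Fubini's theorem provides an answer whose slice $S_{n+1}$ has measure at least $4^{-n-1}\operatorname{vol}S_0$. Any $p$ that remains after the removal for $n=M$ is suitable. □

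The next lemma is the source of the number $d^2/2$.

**Lemma 13** *Let $U(n,a)$, for integers $0\le n\le M$ and $0\le a\le K$, be subspaces of $\mathbb R^d$ that increase with $a$. Let $Z$ be a linear space of symmetric matrices. Assume that*

1. *$U(0,a)=\mathbb R^d$ and $\dim U(M,K)<\ell$;*
2. *$U(n+1,a)$ is a subspace of $U(n,a)$ of codimension at most one;*
3. *$A\,U(n,a)\subset U(n,a+1)$ for $A\in Z$ and $a<K$.*

*Then $\dim Z\le\ell d+dM/K$.*

**Proof:** For $\ell\le j\le d$, let $n_j(a)$ be the first $n$ with $\dim U(n,a)=j$. It exists by conditions 1 and 2. For $a<K$ put

$$\Delta_j(a)=\dim U(n_j(a),a+1)-j\ge0.$$

Condition 2 gives $n_j(a+1)\ge n_j(a)+\Delta_j(a)$, so $\sum_{a<K}\Delta_j(a)\le M$. Hence we can fix $a<K$ with $\sum_j\Delta_j(a)\le dM/K$.

Choose an orthonormal basis such that $e_1,\dots,e_j$ span $U(n_j(a),a)$ for all $j\ge\ell$. Let $Z_j$ consist of the $A\in Z$ that annihilate $e_1,\dots,e_j$. Then $Z_0=Z$ and $Z_d=\{0\}$.

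For $A\in Z_{j-1}$, symmetry shows that $Ae_j$ is orthogonal to $e_1,\dots,e_{j-1}$. If $j\ge\ell$, it also lies in $U(n_j(a),a+1)$, which contains these vectors. Thus $\dim Z_{j-1}-\dim Z_j\le1+\Delta_j(a)$. For $j<\ell$ this difference is at most $d$. Summation proves the lemma. □

**Lemma 14** *For all sufficiently small $\varepsilon$, uniformly in the family and the method, the parameter $p$ of Lemma 12 has the property that the $\ell$-th largest singular value of $L(p)|_{V_M}$ is at least $\varepsilon^{K+1}$.*

**Proof:** Suppose that there are counterexamples with $\varepsilon\to0$. Let $\sigma_1(n)\ge\dots\ge\sigma_d(n)$ be the singular values of $L(p)|_{V_n}$, with left and right singular vectors $u_i(n)$ and $v_i(n)$. The kernel of $L(p)|_{V_M}$ contains a subspace $Z_\varepsilon$ of dimension $d(d+1)/2-M$. After passing to a subsequence, we have

$$\frac{\log\sigma_i(n)}{\log\varepsilon}\to a_i(n)\in[0,\infty],\qquad u_i(n)\to\bar u_i(n),\qquad H_p\to H,\qquad Z_\varepsilon\to Z,$$

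where the quotient is $\infty$ for a zero singular value. By (5.5), $b_v=0$ for $v\in Z$, so $Z$ is a space of symmetric matrices. Define

$$U(n,a)=\operatorname{span}\{\bar u_i(n):a_i(n)\le a\}.$$

Condition 1 of Lemma 13 holds, because $\sigma_i(0)\to1$ and $a_\ell(M)\ge K+1$.

For condition 2, interlacing gives $\sigma_i(n)\ge\sigma_i(n+1)\ge\sigma_{i+1}(n)$, so the dimension drops by at most one. If $a_i(n+1)\le a<a_r(n)$, then

$$|u_r(n)^Tu_i(n+1)|=\frac{|u_r(n)^TL(p)v_i(n+1)|}{\sigma_i(n+1)}\le\frac{\sigma_r(n)}{\sigma_i(n+1)}\to0.$$

This proves the inclusion.

For condition 3, fix $n$ and $a<K$, and omit $n$ from the singular values and vectors. Put $k=1+\dim U(n,a+1)$. We may assume that $k\le d$. Take $i$ with $a_i\le a$, take $r\ge k$, and let unit vectors $v\in Z_\varepsilon$ converge to $A\in Z$.

Consider the minor with rows $u_1,\dots,u_{k-1},u_r$ and columns $v_1,\dots,v_{k-1},v$, these vectors being held fixed. Its last column vanishes at $p$. So, by (5.5), its derivative in the direction $v_i$ is

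$$-\sigma_1\cdots\sigma_{k-1}\;\varepsilon\sigma_i\;u_r^T\big(A_v+O(\varepsilon^{1/2})\big)H_p^{-1}u_i.$$

Since $|\Phi_{n,k}(p)|\le C\sigma_1\cdots\sigma_k$, inequality (5.6) gives

$$\big|u_r^T\big(A_v+O(\varepsilon^{1/2})\big)H_p^{-1}u_i\big|\le\frac{C\sigma_k}{\varepsilon\sigma_i}+\frac{C\varepsilon^W}{\varepsilon\sigma_i\,\sigma_1\cdots\sigma_{k-1}}.$$

The first term tends to zero, because $a_k>a+1\ge a_i+1$. So does the second, because each of the $k\le d$ factors $\varepsilon\sigma_i,\sigma_1,\dots,\sigma_{k-1}$ is eventually at least $\varepsilon^{K+1}$. Therefore

$$AH^{-1}U(n,a)\subset U(n,a+1),\qquad A\in Z.$$

Lemma 13 now applies to the spaces $H^{-1/2}U(n,a)$ and $H^{-1/2}ZH^{-1/2}$. It yields $d(d+1)/2-M\le\ell d+dM/K$, which contradicts (5.1). □

**Proof of Theorem 10:** Let $T=48K+104$ and $\varepsilon_j=\varepsilon_0^{T^j}$, where $\varepsilon_0$ is small. We construct functions $f_j$ and $\psi_j$ with three properties.

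(a) $\psi_j$ is the product of $e^{-\gamma|x|^2}$ and $j$ polynomials of degree at most three with uniformly bounded coefficients.

(b) $\psi_j$ vanishes at the points $x_n,y_n$, $n\le jM$, that the method produces for $f_j$.

(c) $|\psi_j(z(f_j))|\ge\varepsilon_j^{1/8}$.

We start with $f_0$ and $\psi_0=-f_0$. By (a) and (5.2), there are numbers $\Gamma_j=\exp(C(j+1)\log(j+2))$ that bound $|\psi_j|$, $|\nabla\psi_j|$ and $\|\psi_j\pi\|$ for all $\pi\in\Pi_2$ with coefficients of modulus at most one. By reducing $\varepsilon_0$, we can make $\Gamma_j\varepsilon_j^{1/8}$ as small as we wish, uniformly in $j$.

Suppose that $f_j$ and $\psi_j$ are given, and write $\varepsilon=\varepsilon_j$ and $\zeta=z(f_j)$. Let $\pi_p$ be the quadratic Taylor polynomial at $\zeta$ of

$$\big[b_p^T(x-\zeta)+\tfrac12(x-\zeta)^TA_p(x-\zeta)\big]\big/\psi_j(x),$$

and put $w_p=\varepsilon\psi_j\pi_p$. By (c), the coefficients of $\pi_p$ are at most $C\Gamma_j\varepsilon^{-1/4}|p|$. Hence $\|w_p\|\le C\Gamma_j^2\varepsilon^{3/4}|p|\le\varepsilon^{1/2}|p|$, and (5.4) holds. By (b), adding $w_p$ to $f_j$ does not affect the first $jM$ steps.

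Apply Lemma 14 to the next $M$ evaluations. Let $\sigma_i,u_i,v_i$ be the singular values and vectors of $L(p)|_{V_M}$. Define the affine map

$$\xi(x)=\big(u_i^TH_p(x-z_p)\big)_{i=1}^\ell .$$

By the second inequality of (5.1), there is a polynomial $\chi$ on $\mathbb R^\ell$ of degree at most three, with unit coefficient vector, such that $\chi\circ\xi$ vanishes at the $M$ new points and the $M$ new estimates.

For $s\in\mathbb R^\ell$ with $|s|\le1$, put $p(s)=p+\sum_is_iv_i$. Since $v_i\in V_M$, the first $(j+1)M$ steps are the same for all the functions $f_j+w_{p(s)}$. The map $s\mapsto\xi(z_{p(s)})$ vanishes at $0$ and has bounded second derivatives. By (5.5), its derivative at $0$ is $-\varepsilon\operatorname{diag}(\sigma_1,\dots,\sigma_\ell)$. The inverse function theorem shows that its range contains the ball of radius $c\varepsilon^{2K+4}$ about $0$. On this ball, $\max|\chi|\ge c\varepsilon^{6K+12}$. Choose $s$ such that $\xi(z_{p(s)})$ attains this maximum, and set

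$$f_{j+1}=f_j+w_{p(s)},\qquad\psi_{j+1}=\psi_j\cdot(\chi\circ\xi).$$

Properties (a) and (b) hold for $j+1$. The minimizer has moved by at most $C\varepsilon$, so $|\psi_j(z(f_{j+1}))|\ge\varepsilon^{1/8}/2$. Therefore

$$|\psi_{j+1}(z(f_{j+1}))|\ge\varepsilon^{6K+13}=\varepsilon_{j+1}^{1/8},$$

which is (c). Further, $\|f_{j+1}-f_j\|\le2\varepsilon_j^{1/2}$. For small $\varepsilon_0$, all $f_j$ thus stay within $\delta/2$ of $f_0$, as the construction requires, and they converge to some $f\in\mathcal G$.

The first $jM$ steps are the same for $f$ as for $f_j$. Since $|z(f)-z(f_j)|\le C\varepsilon_j$, we have $|\psi_j(z(f))|\ge\varepsilon_j^{1/8}/2$. Now (b) and the bound on $\nabla\psi_j$ imply

$$|x_n-z(f)|\ge\varepsilon_j,\qquad|y_n-z(f)|\ge\varepsilon_j,\qquad n\le jM.$$

Take $j=\lceil n/M\rceil$. The quadratic growth of $f$ on $\mathcal D$ gives the assertion. □

## 6 Relations to statistical global optimization

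If $s_n$ and $P_n^2$ are read as a conditional mean and variance, Algorithm 1 becomes the P-algorithm of Žilinskas [19], as is explained in [10]. The finite targets of Rule B amount to minimizing a lower confidence bound, another of the strategies surveyed by Jones [12]. Scaling the uncertainty by $\|s_n\|$ is due to Bull [6], in the context of expected improvement.

Lemma 2 and Theorem 4 use only (2.1)–(2.4). They therefore hold also for Matérn covariances of smoothness $\nu>2$, which include the common choice $\nu=5/2$. Thus, for exact data and an objective function in the reproducing kernel Hilbert space with a unique minimizer and quadratic growth, the P-algorithm with Rule A and the confidence bound method of Rule B converge doubly exponentially. The class of objective functions differs from that of [8], where $f$ is a sample path of the process.

## 7 Conclusions

For objective functions as in Corollary 5, the three questions of [10] have the following answers. A basis function with $\nu>2$ is sufficient. The targets may be any values not above $f_{\min}$ whose cost in bumpiness is $n^{o(1)}$, and Rule B finds such values from the data. It is enough to minimize $g_n$ to within a constant factor. The resulting number of evaluations cannot be improved by any deterministic method, up to a factor that tends to one as $d\to\infty$. With $\phi(r)=r^5$ and Rule B, Algorithm 1 also converges for every continuous function.

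The results are asymptotic and assume exact arithmetic. The iteration at which fast convergence begins depends on $f$, and the interpolation matrices become very ill-conditioned. We do not claim that $q_d$ is optimal for fixed $d$. For $d=1$, local interpolation methods have orders that approach $(1+\sqrt5)/2$ [17], which exceeds our guarantee of $3/2$. The exact value of $q_d^*$ in higher dimensions remains open, as does the rate for thin plate and cubic splines at minimizers with positive definite Hessians.
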